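# A SHORT PROOF OF LASSERRE'S THEOREMS ON CONVEX SETS WITH SEMIDEFINITE REPRESENTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf K\subset\mathbb R^n$ be a compact basic semialgebraic set. Lasserre showed that the moment relaxations of its convex hull are exact under a bounded degree hypothesis on affine polynomials. He also showed that, without this hypothesis, they approximate the convex hull uniformly, with bounds on the order. (For relaxations built on the quadratic module, the approximation requires a ball constraint in that module.) We reprove both statements. The first remains a separation argument. For the second, we replace the effective theorems of Schmüdgen and Putinar by a short computation: expand a high power of a polynomial in the Chebyshev basis, then halve the exponent repeatedly. The resulting order is polynomial in the inverse of the accuracy. The Krivine–Stengle theorem is used only to produce a ball constraint when none is assumed, and the Łojasiewicz inequality only to express the order as a power of the accuracy. The same computation gives Lasserre's approximation theorem for concave constraints satisfying Slater's condition.

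*Key words and phrases.* Convex hulls; semidefinite representation; sums of squares; Chebyshev polynomials.

## 1. Introduction

A convex set has a *semidefinite representation* (SDr) if it is a linear projection of the solution set of a linear matrix inequality. Linear optimization over such a set is a semidefinite program, so one would like to construct an SDr, exact or approximate, from a given description of the set. Lasserre [11] did this for the convex hull $\mathrm{co}(\mathbf K)$ of a compact set

$$\mathbf K=\{x\in\mathbb R^n:\ g_j(x)\ge0,\ j=1,\dots,m\},\qquad g_j\in\mathbb R[X].\tag{1.1}$$

His main result has two parts.

- If almost all affine polynomials positive on $\mathbf K$ have certificates of positivity of a fixed degree, then the moment relaxation of that degree equals $\mathrm{co}(\mathbf K)$ [11, Theorem 2].
- For every $\epsilon>0$, a relaxation of controlled order $r_\epsilon$ lies between $\mathrm{co}(\mathbf K)$ and $\mathrm{co}(\mathbf K)+\epsilon\mathbf B$, where $\mathbf B$ is the closed unit ball [11, Theorem 6]. This holds for the preordering of the $g_j$, and also for their quadratic module if it contains some $N-\|X\|^2$.

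The first part is a short separation argument. The difficulty lies in the second, for which [11] quotes the theorems of Schmüdgen [17] and Putinar [15], with the degree bounds of Schweighofer [18] and of Nie and Schweighofer [14]. These rest on a quantitative form of Pólya's theorem and give $r_\epsilon=O(\epsilon^{-c})$ and $r_\epsilon=\exp(O(\epsilon^{-c}))$ respectively.

If one gives up the bounds, the theorems of Schmüdgen and Putinar suffice, by compactness. They can be proved with the spectral theorem [17], with pure states [7], or, as in Averkov's elementary treatment [1], through the theorems of Farkas, Pólya and Handelman.

Polynomial bounds for the quadratic module are due to Baldi and Mourrain [2]. Heijmans-Kuryatnikova, Vera and Zuluaga [9] improve them by lifting to a cube, where a theorem of Baldi and Slot [3] applies. Gribling, de Klerk and Vera [8] treat the cube with a sum of squares approximation of the Gaussian kernel. Sharp bounds have been announced in [5] and obtained by Zhao and Gan [21], who use an effective Krivine–Stengle theorem, analytic sums of squares and a Chebyshev step.

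**Contribution.** The aim of this note is a simpler proof. Our bounds are weaker than those of [5, 9, 21].

I. We prove both parts under their original hypotheses (Theorems 2 and 6), with $r_\epsilon$ polynomial in $1/\epsilon$ in both cases. For the first part we only condense Lasserre's argument and claim no new idea. The simplification is in the second part, and it comes from Lemma 3.

The idea is as follows. If $|q|\le1$ on the cube, then expanding $q^k$ in Chebyshev polynomials certifies $q^k\le A_k$, where $A_k$ grows only polynomially in $k$. Taking square roots repeatedly certifies $q\le A_k^{1/k}$, and $A_k^{1/k}\to1$. A univariate penalty then carries the result from the cube to $\mathbf K$.

No representing measure, Pólya theorem, multivariate kernel or lifting is needed. The theorems of Schmüdgen and Putinar are consequences of the proof (Remark 7). When a ball constraint is assumed, the existence of $r_\epsilon$ and a formula for it are obtained with no theorem of real algebra at all.

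II. For concave $g_j$ satisfying Slater's condition, the same lemmas give the two remaining general results of [11], its Theorems 8 and 11. The perturbation theorem of Lasserre and Netzer [12] is no longer needed.

Several ingredients are borrowed, although we prove them here. Lemma 4, and its use with the Chebyshev coefficient norm, come from [8], which is the closest earlier work. Passing to powers and then to roots is the familiar spectral radius device. Schmüdgen [17] uses it with a bound on the powers supplied by Stengle's theorem. Penalties of the form $g_j\varphi(g_j)^2$ come from Schweighofer [19], and bounded penalties from [2]. The ball constraint in the preordering is obtained by the argument of Berr and Wörmann [4], in the form of [1, Lemma 9]. What we have not seen elsewhere is the combination in Lemma 3.

## 2. I. Representations of $\mathrm{co}(\mathbf K)$

### 2.1. Notation and definitions

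Write $\mathbb R[X]_d$ for the polynomials of degree at most $d$ in $X=(X_1,\dots,X_n)$, $\Sigma^2$ for the sums of squares (s.o.s.), and $\Sigma^2_r:=\Sigma^2\cap\mathbb R[X]_{2r}$. With $g_0:=1$, put

$$Q_r(g):=\Big\{\sum_{j=0}^m\sigma_jg_j:\ \sigma_j\in\Sigma^2,\ \deg(\sigma_jg_j)\le2r\Big\}.$$

Let $P_r(g)$ be the same cone formed with all the products $g_J=\prod_{j\in J}g_j$, $J\subseteq\{1,\dots,m\}$. The unions over $r$ are the quadratic module $Q(g)$ and the preordering $P(g)$.

Throughout, $\mathbf K$ is the compact set (1.1). We take it nonempty and treat the empty set in Remark 7. For $u\in\mathbb R^n$ let

$$f_u(X):=u^TX-\min_{z\in\mathbf K}u^Tz.$$

**Relaxations.** A vector $y=(y_\alpha)_{|\alpha|\le2r}$ defines a linear form $L_y$ on $\mathbb R[X]_{2r}$ by $L_y(X^\alpha)=y_\alpha$. For $r\ge1$ and $\mathcal C\subseteq\mathbb R[X]_{2r}$, let

$$S(\mathcal C):=\{(L_y(X_1),\dots,L_y(X_n)):\ y_0=1,\ L_y\ge0\text{ on }\mathcal C\}.\tag{2.1}$$

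The form $L_y$ is nonnegative on $Q_r(g)$ exactly when the moment and localizing matrices

$$\big(L_y(g_jX^{\alpha+\gamma})\big)_{|\alpha|,|\gamma|\le r-\lceil\deg g_j/2\rceil},\qquad j=0,\dots,m,$$

are positive semidefinite. The same holds for $P_r(g)$ with the $g_J$. Thus $S(P_r(g))$ and $S(Q_r(g))$ have explicit SDr, namely those of [11, (2.11) and (2.12)].

**Chebyshev polynomials.** Define $T_a$ and $U_{a-1}$ by $T_a(\cos\omega)=\cos a\omega$ and $U_{a-1}(\cos\omega)\sin\omega=\sin a\omega$, so that $U_{-1}=0$ and

$$1-T_a(t)^2=(1-t^2)\,U_{a-1}(t)^2.\tag{2.2}$$

The products $T_\alpha:=\prod_iT_{\alpha_i}(X_i)$ with $|\alpha|\le d$ form a basis of $\mathbb R[X]_d$. We write $\mathbf H:=[-1,1]^n$.

### 2.2. The exact SDr

**Definition** ([11]). The *S-BDR property* holds with order $r$ if $P_r(g)$ contains every affine polynomial that is positive on $\mathbf K$ and whose linear part lies outside a fixed null subset of $\mathbb R^n$. The *PP-BDR property* is the same condition with $Q_r(g)$.

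The next lemma isolates the separation argument of [11]; see also [13].

**Lemma 1.** *Let $\mathcal C\subseteq\mathbb R[X]_{2r}$ consist of polynomials nonnegative on $\mathbf K$, and let $\epsilon\ge0$. If $f_u+\epsilon$ lies in the closure of $\mathcal C$ for every unit vector $u$, then*

$$\mathrm{co}(\mathbf K)\subseteq S(\mathcal C)\subseteq\mathrm{co}(\mathbf K)+\epsilon\mathbf B.$$

*Proof.* The set $S(\mathcal C)$ is convex, and it contains each $z\in\mathbf K$ because $L_y$ can be evaluation at $z$. If $x\in S(\mathcal C)$ comes from $y$, then $f_u(x)+\epsilon=L_y(f_u+\epsilon)\ge0$ for every unit $u$, by continuity of $L_y$. So $x$ lies in every supporting half-space of the compact convex set $\mathrm{co}(\mathbf K)+\epsilon\mathbf B$. $\square$

**Theorem 2.** *Let $\mathbf K$ in (1.1) be compact.*

(a) *Under the S-BDR property with order $r$, $\mathrm{co}(\mathbf K)=S(P_r(g))$.*

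(b) *Under the PP-BDR property with order $r$, $\mathrm{co}(\mathbf K)=S(Q_r(g))$.*

*Proof.* Each $f_u$ is a limit of polynomials $f_v+\delta$ with $\delta>0$ and $v$ outside the null set. These lie in the cone in question, so Lemma 1 applies with $\epsilon=0$. $\square$

### 2.3. The approximate SDr

For an integer $D\ge1$ and $\eta>0$, let $\kappa(D,\eta)$ be the least power of two $k$ such that

$$2(2kD+1)^n\le(1+\eta)^k.\tag{2.3}$$

It exists because the left side is polynomial in $k$. Taking logarithms shows that, for fixed $n$ and $\eta\le1$,

$$\kappa(D,\eta)=O\big(\eta^{-1}\log(2D/\eta)\big).\tag{2.4}$$

The following lemma is the main step.

**Lemma 3.** *Let $\beta,\delta>0$, let $p\in\mathbb R[X]_D$ satisfy $0\le p\le\beta$ on $\mathbf H$, and put $k:=\kappa(D,\delta/\beta)$. If a convex cone $\mathcal C$ contains $\Sigma^2_{kD}$ and all $2\pm T_\alpha$ with $|\alpha|\le kD$, then $p+\delta\in\mathcal C$.*

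*Proof.* Put $q:=1-p/\beta$ and $a:=1+\delta/\beta$, and expand $q^k=\sum_{|\alpha|\le kD}c_\alpha T_\alpha$. Under the substitution $X_i=\cos\omega_i$, the $c_\alpha$ become the Fourier cosine coefficients of a function bounded by $1$ in absolute value. Hence $|c_\alpha|\le2^{\#\{i:\,\alpha_i\ne0\}}$, and so $\sum_\alpha|c_\alpha|\le(2kD+1)^n\le a^k/2$. Therefore

$$a^k-q^k=\Big(a^k-2\sum_\alpha|c_\alpha|\Big)+\sum_\alpha|c_\alpha|\,\big(2-\mathrm{sign}(c_\alpha)T_\alpha\big)\in\mathcal C.$$

Now apply the identity

$$2a^j(a^j-q^j)=(a^{2j}-q^{2j})+(a^j-q^j)^2$$

for $j=k/2,k/4,\dots,1$ in turn. It shows that $a-q=(p+\delta)/\beta$ lies in $\mathcal C$. $\square$

A ball constraint supplies the hypothesis on the $T_\alpha$.

**Lemma 4** (cf. [8, Lemma 8]). *If $1-\|X\|^2\in Q_\ell(g)$, then $1\pm T_\alpha\in Q_{\ell+|\alpha|}(g)$ for all $\alpha$.*

*Proof.* Adding squares of variables gives $1-X_i^2\in Q_\ell(g)$. By (2.2) and telescoping,

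$$1-T_\alpha^2=\sum_{i=1}^n(1-X_i^2)\Big(U_{\alpha_i-1}(X_i)\prod_{j<i}T_{\alpha_j}(X_j)\Big)^2\in Q_{\ell+|\alpha|}(g).$$

Finally, $2(1\pm T_\alpha)=(1-T_\alpha^2)+(1\pm T_\alpha)^2$. $\square$

To pass from $\mathbf H$ to $\mathbf K$ we use a primitive of Landau's polynomial $(1-t^2)^s$.

**Lemma 5.** *For every integer $s\ge1$ there is $\varphi\in\mathbb R[t]$ of degree $2s+1$ such that*

$$-4\le t\,\varphi(t)^2\le\min(t,0)+1/\sqrt s\qquad\text{on }[-1,1].$$

*Proof.* Let $\varphi(t):=I^{-1}\int_t^1(1-v^2)^s\,dv$, where

$$I:=\int_0^1(1-v^2)^s\,dv\ \ge\ \int_0^{1/\sqrt s}(1-sv^2)\,dv=\frac2{3\sqrt s}.$$

On $[-1,1]$ the function $\varphi$ decreases, with values $2,1,0$ at $-1,0,1$. This settles $t\le0$. For $t\ge0$,

$$0\le t\varphi(t)^2\le t\varphi(t)\le I^{-1}\int_0^1v(1-v^2)^s\,dv=\frac1{2(s+1)I}\le\frac1{\sqrt s}.\qquad\square$$

We quote two classical facts. The first is used only in part (a) below. The second is used only to express $r_\epsilon$ as a power of $\epsilon$.

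- *Krivine–Stengle* [20], [6, §4.4]. If $b\in\mathbb R[X]$ is positive on $\mathbf K$, then $pb=1+q$ for some $p,q\in P(g)$.
- *Łojasiewicz* [6, Corollary 2.6.7]. If $F,G$ are continuous semialgebraic functions on $\mathbf H$ and $F$ vanishes wherever $G$ does, then $|F|^\theta\le c_0|G|$ on $\mathbf H$ for some $c_0>0$ and $\theta\ge1$.

**Theorem 6.** *Let $\mathbf K$ in (1.1) be compact.*

(a) *For every $\epsilon>0$ there is $r_\epsilon$ such that, for all $r\ge r_\epsilon$,*

$$\mathrm{co}(\mathbf K)\subseteq S(P_r(g))\subseteq\mathrm{co}(\mathbf K)+\epsilon\mathbf B.$$

(b) *If $N-\|X\|^2\in Q(g)$ for some $N$, the same holds with $Q_r(g)$ in place of $P_r(g)$.*

*In both cases one can take $r_\epsilon=O(\epsilon^{-c})$ as $\epsilon\to0$, where $c$ and the implied constant depend only on the $g_j$.*

(The statement of [11, Theorem 6] has $\mathbf K+\epsilon\mathbf B$ on the right. The proof given there shows that this is a misprint for $\mathrm{co}(\mathbf K)+\epsilon\mathbf B$.)

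*Proof.* (b) A dilation of $\mathbb R^n$ only rescales $\epsilon$, and multiplying the $g_j$ by positive constants leaves the cones unchanged. So assume that $1-\|X\|^2\in Q_\ell(g)$ and that $|g_j|\le1$ on $\mathbf H$. In particular $\mathbf K\subseteq\mathbf H$.

Put $\delta:=\epsilon/3$ and $G:=\sum_{j=1}^m\max(-g_j,0)$. Since $G$ is positive on the compact set $\{x\in\mathbf H:\mathrm{dist}(x,\mathbf K)\ge\delta\}$, there is $\lambda\ge1$ with

$$\mathrm{dist}(\cdot,\mathbf K)\le\delta+\lambda G\qquad\text{on }\mathbf H.\tag{2.5}$$

Take $\varphi$ from Lemma 5 with $s:=\lceil(m\lambda/\delta)^2\rceil$, and let

$$h:=\lambda\sum_{j=1}^mg_j\,\varphi(g_j)^2,\qquad\text{so that}\qquad-4m\lambda\le h\le\delta-\lambda G\quad\text{on }\mathbf H.$$

For a unit vector $u$ we have $-\mathrm{dist}(\cdot,\mathbf K)\le f_u\le2\sqrt n$ on $\mathbf H$. Hence, by (2.5), the polynomial $p:=f_u+2\delta-h$ satisfies

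$$0\le p\le\beta:=2\sqrt n+2\delta+4m\lambda\quad\text{on }\mathbf H,\qquad\deg p\le D:=(4s+3)\max_j\deg g_j.$$

Neither $\beta$ nor $D$ depends on $u$. Set

$$r_\epsilon:=\ell+D\,\kappa(D,\delta/\beta).\tag{2.6}$$

For $r\ge r_\epsilon$, Lemmas 3 and 4 give $p+\delta\in Q_r(g)$. Also $h\in Q_r(g)$, since each of its terms has degree at most $D$. Thus $f_u+\epsilon=(p+\delta)+h\in Q_r(g)$, and Lemma 1 gives both inclusions.

To estimate (2.6), write the Łojasiewicz inequality as $\mathrm{dist}(\cdot,\mathbf K)^\theta\le c_0G$. Then (2.5) holds with $\lambda=\max(1,c_0\delta^{1-\theta})$. So $D=O(\epsilon^{-2\theta})$ and $\beta/\delta=O(\epsilon^{-\theta})$, and (2.4) yields

$$r_\epsilon=O\big(\epsilon^{-3\theta}\log(1/\epsilon)\big).$$

(a) The products $g_J$ also define $\mathbf K$, and their cone $Q_r$ is $P_r(g)$. By (b), it suffices to find $N$ with $N-\|X\|^2\in P(g)$.

After a dilation, $b:=1-\|X\|^2$ is positive on $\mathbf K$. Write $pb=1+q$ with $p,q\in P(g)$, so that $(1+q)b=pb^2\in P(g)$. Expand $q$ in the $T_\alpha$ and apply Lemma 4 to the single generator $b$. This gives a constant $A$ with $A-q\in\Sigma^2+b\,\Sigma^2$. Hence $(1+q)(A-q)\in P(g)$, and

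$$(1+A/2)^2-\|X\|^2=(1+q)b+q\|X\|^2+(1+q)(A-q)+(A/2-q)^2\in P(g).\qquad\square$$

**Remark 7.** (a) Let $f$ be any polynomial nonnegative on $\mathbf K$. By compactness, $f\ge-\delta-\lambda G$ on $\mathbf H$ for some $\lambda\ge1$. Run the proof with $f$ in place of $f_u$, enlarging $\beta$ and $D$ as needed. It gives $f+\epsilon\in P(g)$, and $f+\epsilon\in Q(g)$ under the hypothesis of (b). These are the theorems of Schmüdgen and Putinar.

(b) Suppose $\mathbf K=\emptyset$. The same argument with $f=-1$ and $\epsilon=1/2$ puts a negative constant in the cone, so the relaxations of Theorem 6 are empty from a fixed order on. Under the hypotheses of Theorem 2, $-1$ lies in the closure of the cone, and the relaxation is again empty.

## 3. II. Convex sets defined by concave polynomials

In this section the $g_j$ are concave and satisfy *Slater's condition*: some point $x_0$ has $g_j(x_0)>0$ for all $j$. Let $d:=\max_j\deg g_j$. By the Lagrange multiplier theorem for convex programs [16, Theorem 28.2], for every unit vector $u$ there are $\lambda_j(u)\ge0$ such that

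$$\Lambda_u:=f_u-\sum_{j=1}^m\lambda_j(u)\,g_j\ \ge0\qquad\text{on }\mathbb R^n.\tag{3.1}$$

For $2r\ge d$ put $\mathcal C_r:=\Sigma_r^2+\sum_j\mathbb R_+g_j$. The SDr of $S(\mathcal C_r)$ consists of one moment matrix and the scalar inequalities $L_y(g_j)\ge0$, as in [11, (3.4)].

**Theorem 8.** *Let $\mathbf K$ be compact, with concave $g_j$ satisfying Slater's condition, and let $r:=\lceil d/2\rceil$. If every $\Lambda_u$ is s.o.s., then $\mathbf K=S(\mathcal C_r)$, and the PP-BDR property holds with order $r$.*

*Proof.* By (3.1), $f_u\in\mathcal C_r\subseteq Q_r(g)$, so Lemma 1 gives the first claim. For the second, an affine polynomial positive on $\mathbf K$ is a nonnegative multiple of some $f_u$ plus a positive constant. $\square$

**The approximate SDr.** Fix $\tau>0$ with $\mathbf K\subseteq\tau\mathbf B$, and put

$$\Theta_r:=\sum_{i=1}^n(X_i/\tau)^{2r},\qquad\mathcal C_r':=\mathcal C_r+\mathbb R_+(1-\Theta_r).$$

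The elements of $\mathcal C'_r$ are nonnegative on $\mathbf K$, and $S(\mathcal C_r')$ is the set defined in [11, (3.8)]. Since $\mathcal C'_r$ allows only constant multipliers, we need a substitute for Lemma 4. The reduction to one variable below is standard for monomials; see for instance [10, Lemma 3].

**Lemma 9.** *Let $\tau=1$, $\nu\ge d$ and $r\ge2^n\nu^2$. Then $2\pm T_\alpha\in\mathcal C'_r$ whenever $|\alpha|\le\nu$.*

*Proof.* For an integer $a\ge0$ and $\omega\ge0$ one has $\tanh a\omega\le a\tanh\omega$. Integrating gives $\cosh a\omega\le(\cosh\omega)^{a^2}$. Hence $|T_a(t)|\le\max(1,|t|)^{a^2}$ on $\mathbb R$.

Write $p\preceq q$ for $q-p\in\mathcal C'_r$, and let $A_i:=T_{\alpha_i}(X_i)$. The polynomial $1+X_i^{2r}-A_i^{2^i}$ is univariate, nonnegative and of degree at most $2r$, so it lies in $\Sigma^2_r$. Thus

$$A_i^{2^i}\preceq1+X_i^{2r}\preceq1+\Theta_r\preceq2.$$

Let $B_i:=A_i\cdots A_n$ and $B_{n+1}:=1$. Downward induction on $i$ gives

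$$\pm B_i^{2^{i-1}}\preceq\tfrac12\big(A_i^{2^i}+B_{i+1}^{2^i}\big)\preceq2,$$

because the first difference is half the square of a polynomial of degree at most $2^{i-1}\nu\le r$. Take $i=1$. $\square$

**Theorem 10.** *Let $\mathbf K\subseteq\tau\mathbf B$ be compact, with concave $g_j$ satisfying Slater's condition. For every $\epsilon>0$ there is $r_\epsilon$ such that*

$$\mathbf K\subseteq S(\mathcal C'_r)\subseteq\mathbf K+\epsilon\mathbf B\qquad\text{for all }r\ge r_\epsilon.$$

*For fixed $g_j$ and $\tau$, one can take $r_\epsilon=O(\epsilon^{-2}\log^2(1/\epsilon))$ as $\epsilon\to0$.*

*Proof.* Dilate so that $\tau=1$. Evaluating (3.1) at $x_0$ gives $\lambda_j(u)\le2/g_j(x_0)$. So $0\le\Lambda_u\le\beta$ on $\mathbf H$, for some $\beta>0$ independent of $u$.

Put $\nu:=d\,\kappa(d,\epsilon/\beta)$ and $r_\epsilon:=2^n\nu^2$. For $r\ge r_\epsilon$, Lemmas 3 and 9 give $\Lambda_u+\epsilon\in\mathcal C'_r$, and hence $f_u+\epsilon\in\mathcal C'_r$. Lemma 1 gives the inclusions, and (2.4) gives the estimate. $\square$

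## 4. Conclusion

The representation theorems of [11] treated here follow from two facts. A relaxation satisfies every affine inequality that its cone certifies (Lemma 1). A crude certificate for a high power of a polynomial yields a nearly sharp certificate for the polynomial itself (Lemma 3). The second fact does the work of the three effective representation theorems quoted in [11]. It gives orders polynomial in $1/\epsilon$, though not the optimal ones of [5, 21].
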